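# The Optimal Gradient Complexity of Group Distributionally Robust Optimization with Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on several data sources is often judged by its worst source. We determine how many loss-and-gradient evaluations are needed to minimize this objective when the losses are convex and smooth. Suppose that $K$ sources hold $N=Kn$ examples in total, and let $\kappa=LD^2/\varepsilon$ for smoothness $L$, diameter $D$ and accuracy $\varepsilon$. We prove that the randomized complexity is

$$\tilde\Theta\big(N+Kn^{2/3}\kappa^{1/3}+\sqrt{N\kappa}\big).$$

For $n=1$, this closes the gap left by Carmon, Jambulapati, Jin and Sidford for minimizing a maximum of smooth convex functions. For general $n$, it improves the known finite-sum bounds by polynomial factors. The algorithm couples a discounted upper-confidence sampler, which corrects stale information about each source, with an optimizer whose movement is tuned to what the sampler can track.

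## 1 Introduction

Training sets are commonly assembled from different domains or populations, and a small average loss can hide a large loss on one of them. Group distributionally robust optimization (GDRO) therefore minimizes the largest source-wise loss (Mohri et al., 2019; Sagawa et al., 2020). Its basic unit of cost is one evaluation of a loss and its gradient on one example.

For a single source with smooth convex losses, the optimal number of evaluations is $\tilde\Theta(N+\sqrt{N\kappa})$ (Woodworth & Srebro, 2016; Allen-Zhu, 2017). For several sources, to our knowledge, it has remained unknown even when each source is a single function. In that case Carmon et al. (2021) proved a lower bound of order $K\kappa^{1/3}+\sqrt{K\kappa}$ and left a polynomial gap. Carmon et al. (2024) closed the gap only for $K\gtrsim\kappa^{5/3}$. For sources with many examples, the upper bounds of Carmon & Hausler (2022) and Yu et al. (2024) have no matching lower bound. Table 1 lists these results, and Appendix A reviews them.

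Our starting point is an idea of Zang et al. (2026), who study the dynamic regret of online multi-source training. Their sampler follows the worst source using discounted upper confidence bounds built from stale observations. They observe that the drift it faces is produced by the optimizer, so the optimizer's speed and the sampler's discount should be tuned together.

In this paper, we apply that principle to finite-sum complexity, which they do not consider. Here the stale information is a linearization of every source, and the optimizer's speed is the radius of a trust region. Earlier trust-region methods keep the radius small enough that stale information stays accurate. A discounted sampler lets us tolerate errors $n$ times larger.

Our contributions are the following.

1. We give a sampler–optimizer method that solves a regularized local problem at a linear rate, at a cost that is explicit in the radius (Proposition 3).
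2. We tune the radius jointly with the sampler and obtain $\tilde O(N+Kn^{2/3}\kappa^{1/3}+\sqrt{N\kappa})$ evaluations, with no dependence on a Lipschitz constant (Theorem 1).
3. We prove a lower bound that matches up to logarithmic factors for all $K$, $n$ and $\kappa\ge2$, against all randomized algorithms (Theorem 5).

## 2 Problem Setup

**Table 1.** Number of evaluations, omitting logarithms. Earlier bounds are written for $O(LD)$-Lipschitz losses.

| Reference | Scope | Bound |
|---|---|---|
| Nesterov (2004) | any $n$ | $N\sqrt\kappa$ |
| Carmon et al. (2021) | $n=1$ | $K\kappa^{2/3}+\sqrt K\,\kappa$ |
| Carmon & Hausler (2022) | any $n$ | $N\kappa^{2/3}+\min\{\kappa^2,N^{3/4}\kappa\}$ |
| Carmon et al. (2024) | $n=1$ | $K\kappa^{1/3}+\kappa^2$ |
| Yu et al. (2024) | any $n$ | $N+K\sqrt n\,\kappa$ |
| Carmon et al. (2021), lower bound | $n=1$ | $K\kappa^{1/3}+\sqrt{K\kappa}$ |
| **This paper, upper and lower bound** | any $n$ | $N+Kn^{2/3}\kappa^{1/3}+\sqrt{N\kappa}$ |

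Source $k\in[K]$ consists of $n_k\ge1$ losses $f_{kj}:\mathbb R^d\to\mathbb R$. Let $N=\sum_kn_k$, and let $n=N/K$ be the average size. The objective is

$$\min_{x\in X}\ F(x):=\max_{k\in[K]}f_k(x),\qquad f_k:=\frac1{n_k}\sum_{j=1}^{n_k}f_{kj}.$$

We write $f=(f_1,\dots,f_K)$, fix a minimizer $x^\star$, and put $F^\star=F(x^\star)$. All norms are Euclidean.

**Definition 1 (Query Complexity).** A *query* names a pair $(k,j)$ and a point $x\in X$, and returns $f_{kj}(x)$ and $\nabla f_{kj}(x)$. An algorithm *succeeds* if it outputs $x\in X$ with $F(x)\le F^\star+\varepsilon$. Its complexity is its maximum number of queries. Computation between queries is free.

A *pass* at a point $a$ queries all $N$ losses there. It yields the vector $\ell^a$ of linearizations

$$\ell_k^a(x):=f_k(a)+\langle\nabla f_k(a),x-a\rangle .$$

For a temperature $\tau>0$, define the softmax and its weights by

$$S(v):=\tau\ln\sum_ke^{v_k/\tau},\qquad \pi(v):=\nabla S(v),$$

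and let $F_\tau(x):=S(f(x))$.

**Definition 2 (Local Problem).** Given $y\in X$ and $r,\lambda>0$, let $Y=\{x\in X:\|x-y\|\le r\}$ and $\psi(x)=\frac\lambda2\|x-y\|^2$. The local problem at $y$ is to minimize $\Psi:=F_\tau+\psi$ over $Y$. Its minimizer is denoted $\hat x$.

We use two assumptions throughout.

**Assumption 1 (Bounded Domain).** $X$ is a known compact convex set of diameter at most $D$.

**Assumption 2 (Smooth Convex Losses).** Every $f_{kj}$ is convex on $\mathbb R^d$ and has an $L$-Lipschitz gradient.

We take $\kappa=LD^2/\varepsilon\ge2$. The notation $\tilde O$ hides factors polylogarithmic in the problem parameters.

## 3 Method

### 3.1 High-level Description

The method has an outer optimizer, which decides where to pose local problems, and a sampler-driven inner loop, which solves them. Appendix B gives both in full.

**Optimizer.** The optimizer works in phases, each of which halves a bound $\Delta$ on $F(x)-F^\star$. It keeps the current solution $x$ and an auxiliary point $z$. It poses the local problem at $y=(1-\theta)x+\theta z$ and receives an approximate solution $\tilde x$. If $\tilde x$ improves enough on $x$, it replaces $x$. Otherwise the vector $\tilde x-y$ is used to move $z$ closer to $x^\star$.

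**Sampler.** The inner loop makes an occasional pass at an *anchor* $a$. As its iterate moves, $\ell^a$ becomes stale. For each example, define the error of its linearization and a confidence bonus:

$$R_{kj}(x):=f_{kj}(x)-f_{kj}(a)-\langle\nabla f_{kj}(a),x-a\rangle,\qquad b_{kj}(x):=\frac{\|\nabla R_{kj}(x)\|^2}{2L}.$$

Let $R_k$ and $b_k$ be their averages over $j$, and let $R$ and $b$ be the corresponding vectors in $\mathbb R^K$.

The sampler keeps an index $U_t\in\mathbb R^K$ with discount $\beta=1-\alpha$. In step $t$, it draws $k\sim\pi(U_{t-1})$ and a uniform $j\in[n_k]$, and sets $g_t=\nabla R_{kj}(x_{t-1})$. The iterate then takes a gradient step in which the known linear part is treated implicitly:

$$x_t=\arg\min_{x\in Y}\ \frac1\alpha S\big(\beta U_{t-1}+\alpha\ell^a(x)\big)+\langle g_t,x\rangle+\psi(x)+\frac{\|x-x_{t-1}\|^2}{2\eta}.\tag{1}$$

Next, the sampler draws a uniform source $k'$ and a uniform $j'\in[n_{k'}]$. With $e_{k'}$ the standard basis vector, it sets

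$$v_t=K\Big(R_{k'j'}(x_t)+\tfrac1{16}b_{k'j'}(x_t)\Big)e_{k'}$$

and updates

$$U_t=\beta U_{t-1}+\alpha\big(\ell^a(x_t)+v_t\big),\qquad \bar x_t=\beta\bar x_{t-1}+\alpha x_t.\tag{2}$$

Thus $U_t$ is an optimistic moving average of the source losses. A bonus based on sample counts, as in discounted UCB, would leave a fixed error. Our bonus vanishes as the iterate and the anchor approach each other, which permits linear convergence.

### 3.2 Main Theoretical Results

We state the guarantees and the main steps here. Appendix C contains the remaining proofs.

**Theorem 1 (Upper Bound).** *For every $\delta\in(0,1/3]$, the method succeeds with probability at least $1-\delta$ using*

$$O\Big(\Big[N\log\kappa+Kn^{2/3}\big(\kappa\ln(eK)\big)^{1/3}+\sqrt{N\kappa}\Big]\log\frac{N\kappa}\delta\Big)$$

*queries.*

The theorem combines one bound for the optimizer with one for the sampler. We leave $r$ and $\lambda$ free in both.

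**Proposition 2 (Cost of the Optimizer).** *Suppose a phase starts at $x\in X$ with $F(x)-F^\star\le\Delta$. Let*

$$\tau=\frac{\Delta}{4\ln(eK)},\qquad \theta=\min\Big\{1,\ \Big(\frac rD\Big)^{2/3},\ \Big(\frac{\Delta}{4\lambda D^2}\Big)^{1/2}\Big\},\qquad \zeta=\frac{\lambda\theta^6D^2}{128}.\tag{3}$$

*If every local solution satisfies $\Psi(\tilde x)-\Psi(\hat x)\le\zeta$, then $F(x)-F^\star\le\Delta/2$ after $\lceil18/\theta\rceil$ iterations.*

**Proposition 3 (Cost of the Sampler).** *Let $r,\tau>0$ and $0<\lambda\le L$. Set*

$$\eta=\frac1{32L},\qquad \alpha=\min\Big\{\frac{\tau}{160KLr^2},\ \frac\lambda{64L}\Big\}.\tag{4}$$

*With $I\ge1$ epochs, the inner loop uses $O\big(I\,(N+L/\lambda+KLr^2/\tau)\big)$ queries and returns $\tilde x\in Y$ with*

$$\mathbb E\big[\Psi(\tilde x)-\Psi(\hat x)\big]\le\Big(\frac23\Big)^I\frac{L^2r^2}{2\lambda}.$$

*Remark.* A larger radius reduces the number of local problems in Proposition 2. It also increases the drift that the sampler must follow, at cost $KLr^2/\tau$.

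We outline the proof of Proposition 3. There are three errors: the noise in $g_t$, the bonus and noise in $v_t$, and the change in the sampling weights during step (1). Up to terms absorbed by the step's own regularization, each is a small multiple of the weighted bonus. We compare the iterates with the midpoint of the anchor and $\hat x$. Smoothness then contributes a negative multiple of the same quantity, which cancels all three errors.

*Proof of Theorem 1.* Make a pass at any $a\in X$, and let $x$ minimize $\max_k\ell_k^a$ over $X$. Since $\ell^a\le f\le\ell^a+LD^2/2$ on $X$, we have $F(x)-F^\star\le LD^2/2$. Run phases with $\Delta=LD^2/2,\ LD^2/4,\dots$ for as long as $\Delta>\varepsilon$.

By Propositions 2 and 3, one phase costs

$$O\Big(I\,\Big[1+\Big(\frac Dr\Big)^{2/3}+\Big(\frac{\lambda D^2}\Delta\Big)^{1/2}\Big]\Big[N+\frac L\lambda+\frac{KLr^2}\tau\Big]\Big)$$

queries. Choose

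$$\lambda=L/N,\qquad r^2=n\tau/L.\tag{5}$$

The second bracket then equals $3N$. Summing the first bracket over the phases, the total number of local problems is

$$J=O\Big(\log\kappa+\big(\kappa\ln(eK)/n\big)^{1/3}+\sqrt{\kappa/N}\Big).$$

In every phase, $r^2\le nD^2$ and $1/\theta=O(\kappa\ln(eK))$. Hence $I=O(\log(N\kappa/\delta))$ makes the bound of Proposition 3 at most $\zeta\delta/J$. By Markov's inequality and a union bound, all local problems are solved to accuracy $\zeta$ with probability at least $1-\delta$. The total cost is $O(NJI)$. ∎

**Corollary 4 (Strongly Convex Objectives).** *If $F$ is $\mu$-strongly convex on $X$ with $\mu\le L$, then $\tilde O\big(N+Kn^{2/3}(L/\mu)^{1/3}+\sqrt{NL/\mu}\big)$ queries suffice.*

*Proof.* In a phase with gap bound $\Delta$, intersect $X$ with the ball of radius $\sqrt{2\Delta/\mu}$ around $x$. This set contains $x^\star$ and has squared diameter at most $8\Delta/\mu$. Substitute this for $D^2$ in the cost of the phase. There are at most $\log_2\kappa$ phases. ∎

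None of the three terms in Theorem 1 can be improved by more than logarithmic factors.

**Theorem 5 (Lower Bound).** *There is a universal $c>0$ with the following property. Fix $K,n,L,D,\varepsilon$, and let every source have size $n$. Any randomized algorithm that succeeds with probability at least $2/3$ on all instances, in every dimension, has complexity at least*

$$c\big(N+Kn^{2/3}\kappa^{1/3}+\sqrt{N\kappa}\big).$$

*For $\kappa\ge128n$, this holds even for losses that are $LD$-Lipschitz and take values in $[0,LD^2/2]$ on $X$.*

### 3.3 Implications

**Comparison to Average-Loss Training.** Minimizing the average of the same $N$ losses costs $\tilde\Theta(N+\sqrt{N\kappa})$. The additional price of robustness is therefore $(\kappa/n)^{1/3}$ passes. Up to logarithms, this term dominates precisely when $n\le\kappa\le nK^3$. Outside that range, the worst source is no harder to optimize than the average.

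**Comparison to Earlier Rates.** For $K=n$ and $\kappa=n^2$, the best earlier bound in Table 1 is $n^3$, while the optimal value is $n^{7/3}$. For $n=1$ and $\kappa=K^3$, the improvement is from $K^{5/2}$ to $K^2$.

Carmon & Hausler (2022) also treat $G$-Lipschitz losses with $L=G^2/\varepsilon$. Writing $\rho=GD/\varepsilon$, their variance-reduced bound is $\tilde O(N\rho^{2/3}+N^{3/4}\rho)$. Theorem 1 gives $\tilde O(N+Kn^{2/3}\rho^{2/3}+\sqrt N\rho)$.

**Scope of the Bounds.** We count queries and not arithmetic. Step (1) needs no queries, but it is a strongly convex program involving all $K$ stored linearizations, so we do not claim an optimal running time. The lower bound uses high dimension. For $\kappa<128n$, its $\Omega(N)$ term uses a steep loss. When the losses are bounded and Lipschitz and the accuracy is coarse, sampling methods can use less than one pass.

## 4 Conclusion

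We determined the query complexity of smooth convex GDRO up to logarithmic factors. The optimal method lets its linearizations become inaccurate, corrects them with a discounted optimistic sampler, and moves as far as that sampler can follow at the cost of about one pass.

The results are theoretical and concern Euclidean geometry. The exact logarithmic factors, a matching running time, and the optimal dependence on $n$ for nonsmooth losses are not settled here.

## References

- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Y. Carmon, D. Hausler. Distributionally robust optimization via ball oracle acceleration. *NeurIPS*, 2022.
- Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
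- Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.
- Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024.
- A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- N. Haghtalab, M. I. Jordan, E. Zhao. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- M. Mohri, G. Sivek, A. T. Suresh. Agnostic federated learning. *ICML*, 2019.
- R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
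- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. *ICLR*, 2020.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- D. Yu, Y. Cai, W. Jiang, L. Zhang. Efficient algorithms for empirical group distributionally robust optimization and beyond. *ICML*, 2024.
- C. Zang, H. Dong, M. K. Turkcan, G. Zussman, Z. Kostic, J. Ghaderi. Dynamic minimax regret optimization for robust LLM post-training. arXiv:2610.06329, 2026.
- L. Zhang, P. Zhao, Z.-H. Zhuang, T. Yang, Z.-H. Zhou. Stochastic approximation approaches to group distributionally robust optimization. *NeurIPS*, 2023.

# Appendix

## A Related Work

**Group Distributionally Robust Optimization.** With fresh samples of bounded Lipschitz losses, the sample complexity of GDRO is $\tilde\Theta(K/\varepsilon^2)$ (Haghtalab et al., 2022; Zhang et al., 2023). For fixed datasets, Yu et al. (2024) combine per-source sampling with variance-reduced mirror prox. Carmon & Hausler (2022) use trust regions in which every loss changes by at most about $\varepsilon$.

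**Minimizing the Maximal Loss.** Nesterov (2004, §2.3) linearizes every function in every iteration. The rate $(D/r)^{2/3}$ for optimization through balls of radius $r$ is due to Carmon et al. (2020, 2021), building on Monteiro & Svaiter (2013). Proposition 2 is a version of their result, which we prove in the form we need.

The closest algorithm to ours is that of Carmon et al. (2024). It uses stale linearizations within a radius of about $\sqrt{\varepsilon/L}$, together with a stochastic gradient inner loop. Proposition 3 converges linearly within a radius $\sqrt n$ times larger. Our lower bound adapts the hidden-chain constructions of Woodworth & Srebro (2016) and Carmon et al. (2021) to sources with many examples.

**Discounted Sampling and Variance Reduction.** Discounted UCB was analyzed by Garivier & Moulines (2011). Coupling it to an optimizer and tuning the two jointly is the idea we take from Zang et al. (2026), although we use none of their theorems. Optimistic corrections to exponential weights go back to Exp3.P (Auer et al., 2002). Anchored gradient estimates are due to Johnson & Zhang (2013). Our midpoint comparator plays the role of the negative momentum of Allen-Zhu (2017).

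## B Implementation Details

**Algorithm 1 (One Phase).** The input is a point $x$ and a gap bound $\Delta$. The parameters are given by (3) and (5).

1. Set $z\gets x$.
2. Repeat $\lceil18/\theta\rceil$ times:
   - Set $y\gets(1-\theta)x+\theta z$, and obtain $\tilde x$ from Algorithm 2.
   - Compute $F_\tau(\tilde x)$ and $F_\tau(x)$, with one pass each.
   - If $F_\tau(\tilde x)\le F_\tau(x)-\theta\Delta/16$, set $x\gets\tilde x$. This is a *descent step*.
   - Otherwise, replace $z$ by the projection of $z-(y-\tilde x)/\theta$ onto $X$. This is a *null step*.
3. Return $x$.

**Algorithm 2 (Local Problem).** The parameters are given by (4).

1. Make a pass at $y$. Set $\bar x\gets\arg\min_{x\in Y}S(\ell^y(x))+\psi(x)$ and $U\gets f(\bar x)$.
2. Repeat for $I$ epochs:
   - Set $a\gets\bar x$, make a pass at $a$, and reset the inner iterate to $a$.
   - Perform $T=\lceil2/\alpha\rceil$ steps of (1) and (2). The values of $U$ and $\bar x$ carry over between epochs.
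3. Make a pass at $\bar x$. Return
$$\tilde x=\arg\min_{x\in Y}\ S(\ell^{\bar x}(x))+\psi(x)+\tfrac L2\|x-\bar x\|^2.$$

An inner step uses four queries, two of them at the anchor. An epoch therefore costs $N+4T$ queries, which gives the count in Proposition 3.

## C Proofs

Vector inequalities are coordinatewise. The softmax $S$ is convex and monotone, it commutes with adding a constant to all coordinates, and $F\le F_\tau\le F+\tau\ln K$. With $H$ denoting entropy, every probability vector $q$ satisfies

$$\langle q,v\rangle+\tau H(q)=S(v)-\tau\,\mathrm{KL}\big(q\,\|\,\pi(v)\big).\tag{6}$$

### C.1 Proof of Proposition 2

Let $E(x)=F_\tau(x)-F_\tau(x^\star)$. Since $\tau\ln K\le\Delta/4$, initially $E(x)\le5\Delta/4$. For the same reason, $E(x)\le\Delta/4$ implies $F(x)-F^\star\le\Delta/2$.

The value $E(x)$ never increases. Suppose, for a contradiction, that it exceeds $\Delta/4$ at the end, and hence throughout. Then there are fewer than $16/\theta$ descent steps. We show that there are at most $2/\theta$ null steps.

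**Accuracy.** Let $\sigma=\theta^3D/8$, so that $\zeta=\lambda\sigma^2/2$. Strong convexity gives $\|\tilde x-\hat x\|\le\sigma$. Since $\psi$ is $\lambda D$-Lipschitz on $X$ and $4\lambda\theta^2D^2\le\Delta$,

$$F_\tau(\tilde x)-F_\tau(\hat x)\le\zeta+\lambda D\sigma\le2\lambda D\sigma\le\theta\Delta/16.$$

In a null step, it follows that $F_\tau(\hat x)>F_\tau(x)-\theta\Delta/8$.

**Progress.** Put $s=y-\hat x$. The point $y\in X$ satisfies the ball constraint strictly, so a Lagrange multiplier exists. That is, $\hat x$ minimizes $F_\tau+\frac{\lambda'}2\|\cdot-y\|^2$ over $X$ for some $\lambda'\ge\lambda$, where $\lambda'=\lambda$ unless $\|s\|=r$. Hence

$$F_\tau(w)\ge F_\tau(\hat x)+\lambda'\langle s,w-\hat x\rangle\qquad\text{for all }w\in X.$$

Take $w=(1-\theta)x+\theta x^\star$. Convexity gives $F_\tau(w)<F_\tau(x)-\theta\Delta/4$, and we have $w-\hat x=s-\theta(z-x^\star)$. In a null step, therefore,

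$$\theta\langle s,z-x^\star\rangle-\|s\|^2>\frac{\theta\Delta}{8\lambda'}.$$

For $\hat z=z-s/\theta$, this yields

$$\|z-x^\star\|^2-\|\hat z-x^\star\|^2>\frac{\|s\|^2}{\theta^2}+\frac\Delta{4\lambda'\theta}\ge\min\Big\{\frac{r^2}{\theta^2},\frac\Delta{4\lambda\theta}\Big\}\ge\theta D^2.$$

The point $z-(y-\tilde x)/\theta$ lies within $\sigma/\theta\le\theta D/8$ of $\hat z$, and $\|\hat z-x^\star\|\le D$. Its squared distance to $x^\star$ thus exceeds that of $\hat z$ by at most $\theta D^2/2$. Projection onto $X$ does not increase this distance.

Each null step therefore reduces $\|z-x^\star\|^2$ by at least $\theta D^2/2$, so there are at most $2/\theta$ of them. The total number of iterations is less than $18/\theta$, a contradiction. ∎

### C.2 Proof of Proposition 3

Let $B=2Lr^2$. The choice (4) gives

$$\alpha\le\frac\tau{80KB},\qquad \alpha\le\frac{\eta\lambda}2,\qquad\beta\ge\frac12.$$

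All iterates, averages and anchors lie in $Y$, whose diameter is at most $2r$. Write $\hat f=f(\hat x)$, and define

$$\Phi_t:=S(U_t)+\psi(\bar x_t)-\Psi(\hat x),$$

$$\Xi(x):=2S\Big(\frac{f(x)+\hat f}2\Big)-2S(\hat f)+\psi(x)-\psi(\hat x).$$

The first quantity is the gap as estimated by the sampler. The second is a weakened form of the true gap.

By convexity of $S$, we have $\Xi(x)\ge\langle\pi(\hat f),f(x)-\hat f\rangle+\psi(x)-\psi(\hat x)$. The function $\langle\pi(\hat f),f\rangle+\psi$ is $\lambda$-strongly convex and has the same gradient as $\Psi$ at $\hat x$. It is therefore minimized over $Y$ at $\hat x$, and

$$\Xi(x)\ge\tfrac\lambda2\|x-\hat x\|^2\qquad\text{for all }x\in Y.\tag{7}$$

We first establish three lemmas.

**Lemma 1 (Stale Linearizations).** *Let $a,x,x'\in Y$. Then:*

1. *$0\le R_{kj}(x)\le B$, $\ b_{kj}(x)\le B$, and $R_{kj}(x)\le2\sqrt{Bb_{kj}(x)}$.*
2. *$\ell^x(a)\le f(a)-b(x)$.*
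3. *$b(x')\le2b(x)+L\|x'-x\|^2$.*
4. *We have $0\le\alpha v_{t,k}/\tau\le1$. Conditionally on the history through the choice of $x_t$,*
$$\mathbb E\,v_{t,k}=R_k(x_t)+\tfrac1{16}b_k(x_t),\qquad \tfrac\alpha\tau\,\mathbb E\,v_{t,k}^2\le\tfrac1{16}b_k(x_t).$$

*Proof.* The function $R_{kj}$ is convex and $L$-smooth, and it vanishes at $a$ together with its gradient. This gives the first two bounds in item 1. The third follows from

$$R_{kj}(x)\le\langle\nabla R_{kj}(x),x-a\rangle\le2r\sqrt{2Lb_{kj}(x)}.$$

Every convex $L$-smooth function $\varphi$ on $\mathbb R^d$ satisfies

$$\varphi(a)\ge\varphi(x)+\langle\nabla\varphi(x),a-x\rangle+\frac{\|\nabla\varphi(x)-\nabla\varphi(a)\|^2}{2L}$$

(Nesterov, 2004, Theorem 2.1.5). Averaging this over the losses of a source gives item 2. Item 3 follows from $\|\nabla R_{kj}(x')\|\le\|\nabla R_{kj}(x)\|+L\|x'-x\|$.

For item 4, the mean is immediate. Item 1 gives $v_{t,k}\le2KB$ and $(R_{kj}+b_{kj}/16)^2\le5Bb_{kj}$. Hence $\mathbb E\,v_{t,k}^2\le5KBb_k(x_t)$, and the claims follow from $\alpha\le\tau/(80KB)$. ∎

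**Lemma 2 (Upper Confidence).** *At every time $t$, counted across epochs, $\mathbb E\,\Xi(\bar x_t)\le\mathbb E\,\Phi_t$.*

*Proof.* Let $W_t=f(\bar x_t)-U_t$, which is zero initially. Convexity and the identity $f=\ell^a+R$ give

$$W_t\le\beta W_{t-1}+\alpha\big(R(x_t)-v_t\big).$$

We use $e^{-s}\le1-s+s^2/2$ for $s\ge0$. By Lemma 1(4), conditionally on the history through $x_t$,

$$\mathbb E\,e^{-\alpha v_{t,k}/\tau}\le1-\tfrac\alpha\tau R_k(x_t)\le e^{-\alpha R_k(x_t)/\tau}.$$

Jensen's inequality and induction now give

$$\mathbb E\,e^{W_{t,k}/\tau}\le\mathbb E\,e^{\beta W_{t-1,k}/\tau}\le\big(\mathbb E\,e^{W_{t-1,k}/\tau}\big)^\beta\le1.$$

Since $\hat f$ is deterministic, concavity of the logarithm yields $\mathbb E\,S(\hat f+W_t)\le S(\hat f)$. Finally, convexity of $S$ gives

$$2S\Big(\frac{f(\bar x_t)+\hat f}2\Big)\le S(U_t)+S(\hat f+W_t).$$

Taking expectations and using $\Psi(\hat x)=S(\hat f)+\psi(\hat x)$ proves the claim. ∎

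**Lemma 3 (One Step).** *In an epoch with anchor $a$, let $u=(a+\hat x)/2$ and*

$$\Lambda_t=\Phi_t+\frac{\alpha}{2\eta\beta}\|x_t-u\|^2.$$

*Conditionally on the history before step $t$,*

$$\mathbb E\,\Lambda_t\le\beta\Lambda_{t-1}+\tfrac\alpha2\,\Xi(a).$$

*Proof.* Write $x=x_{t-1}$ and $\xi=x_t-x$. Define

$$U'=\beta U_{t-1}+\alpha\ell^a(x_t),\qquad p=\pi(U_{t-1}),\qquad q=\pi(U'),$$

and let

$$V=\langle q,b(x)\rangle,\qquad h^2=\sum_k(\sqrt{q_k}-\sqrt{p_k})^2.$$

Jensen's inequality gives $\mathrm{KL}(q\|p)\ge-2\ln\sum_k\sqrt{p_kq_k}\ge h^2$.

**The index.** Two applications of (6) give

$$S(U')=\beta S(U_{t-1})-\beta\tau\,\mathrm{KL}(q\|p)+\alpha\big(\langle q,\ell^a(x_t)\rangle+\tau H(q)\big).$$

Moreover, $S(U_t)-S(U')=\tau\ln\sum_kq_ke^{\alpha v_{t,k}/\tau}$. By Lemma 1(4) and $e^s\le1+s+s^2$ on $[0,1]$, its expectation over $v_t$ is at most $\alpha\langle q,R(x_t)+b(x_t)/8\rangle$. Using Lemma 1(3) and $\beta\tau/\alpha\ge40B$, we obtain

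$$\mathbb E\,S(U_t)\le\beta S(U_{t-1})+\alpha\,\mathbb E\Big[\langle q,f(x_t)\rangle+\tau H(q)+\tfrac V4+\tfrac L8\|\xi\|^2-40Bh^2\Big].\tag{8}$$

**The iterate.** At $x_t$, the first term of (1) has the same gradient as $\langle q,\ell^a(\cdot)\rangle$. So $x_t$ remains the minimizer when that term is replaced by this affine function. Strong convexity then gives

$$\langle q,\ell^a(x_t)\rangle+\psi(x_t)\le\langle q,\ell^a(u)\rangle+\psi(u)-\langle g_t,x_t-u\rangle-\frac{\|\xi\|^2}{2\eta}+\Gamma,$$

where

$$\Gamma=\frac{\|x-u\|^2-(1+\eta\lambda)\|x_t-u\|^2}{2\eta}.$$

By smoothness,

$$R_k(x_t)\le R_k(x)+\langle\nabla R_k(x),u-x\rangle+\langle\nabla R_k(x),x_t-u\rangle+\tfrac L2\|\xi\|^2.$$

By Lemma 1(2) and $\ell^x(\hat x)\le\hat f$,

$$\ell_k^a(u)+R_k(x)+\langle\nabla R_k(x),u-x\rangle=\ell_k^x(u)\le\tfrac12\big(f_k(a)+\hat f_k-b_k(x)\big).$$

By (6) and convexity of $\psi$,

$$\Big\langle q,\frac{f(a)+\hat f}2\Big\rangle+\tau H(q)+\psi(u)\le\Psi(\hat x)+\tfrac12\Xi(a).$$

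Let $g^q=\sum_kq_k\nabla R_k(x)$, and define $g^p$ likewise. The last four inequalities combine to give

$$\begin{aligned}\langle q,f(x_t)\rangle+\tau H(q)+\psi(x_t)\le{}&\Psi(\hat x)+\tfrac12\Xi(a)+\Gamma-\tfrac V2\\&+\langle g^q-g_t,x_t-u\rangle+\Big(\frac L2-\frac1{2\eta}\Big)\|\xi\|^2.\end{aligned}\tag{9}$$

We split $g^q-g_t$ into $g^p-g_t$ and $g^q-g^p$.

**The gradient noise.** We have $\mathbb E\,g_t=g^p$ and $\mathbb E\|g_t\|^2=2L\langle p,b(x)\rangle$. The vector $x-u$ is determined by the past, so Young's inequality gives

$$\mathbb E\langle g^p-g_t,x_t-u\rangle=\mathbb E\langle g^p-g_t,\xi\rangle\le\frac{\langle p,b(x)\rangle}{16}+\frac{\mathbb E\|\xi\|^2}{4\eta}.$$

Since $p_k\le2q_k+2(\sqrt{p_k}-\sqrt{q_k})^2$ and $b_k\le B$, we always have $\langle p,b(x)\rangle\le2V+2Bh^2$.

**The change of weights.** Jensen's inequality gives $\|\nabla R_k(x)\|\,\|x_t-u\|\le2\sqrt{Bb_k(x)}$. Also,

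$$|q_k-p_k|\le2\sqrt{q_k}\,|\sqrt{p_k}-\sqrt{q_k}|+(\sqrt{p_k}-\sqrt{q_k})^2.$$

By Cauchy–Schwarz,

$$\langle g^q-g^p,x_t-u\rangle\le4h\sqrt{BV}+2Bh^2\le\tfrac V8+34Bh^2.$$

**Combining.** Insert these bounds into (9), and then (9) into (8). The remaining error terms have the following coefficients:

- for $V$: $\ \frac14-\frac12+\frac18+\frac18=0$;
- for $Bh^2$: $\ -40+\frac18+34<0$;
- for $\|\xi\|^2$: $\ \frac L8+\frac L2-\frac1{4\eta}<0$.

Since $\psi(\bar x_t)\le\beta\psi(\bar x_{t-1})+\alpha\psi(x_t)$, we conclude that

$$\mathbb E\,\Phi_t\le\beta\Phi_{t-1}+\tfrac\alpha2\Xi(a)+\alpha\,\mathbb E\,\Gamma.$$

The lemma follows because $1/\beta\le1+2\alpha\le1+\eta\lambda$. ∎

*Proof of Proposition 3.* Index the steps of one epoch by $0,\dots,T$, so that $x_0=\bar x_0=a$. By (7) and $\alpha\le\eta\lambda/2$,

$$\Lambda_0=\Phi_0+\frac{\alpha}{8\eta\beta}\|a-\hat x\|^2\le\Phi_0+\tfrac14\Xi(a).$$

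By (7) and Lemma 2, $0\le\mathbb E\,\Xi(a)\le\mathbb E\,\Phi_0$. Let $\omega=\beta^T\le e^{-2}$. Iterating Lemma 3 and taking full expectations gives

$$\mathbb E\,\Phi_T\le\mathbb E\,\Lambda_T\le\Big(\frac{5\omega}4+\frac{1-\omega}2\Big)\mathbb E\,\Phi_0\le\frac23\,\mathbb E\,\Phi_0.$$

Before the first epoch, $\Phi=\Psi(\bar x)-\Psi(\hat x)\le Lr^2/2$, because $\ell^y\le f\le\ell^y+Lr^2/2$ on $Y$. After $I$ epochs, Lemma 2 therefore gives $\mathbb E\,\Xi(\bar x)\le(2/3)^ILr^2/2$.

The function minimized in the last line of Algorithm 2 lies between $\Psi$ and $\Psi+\frac L2\|\cdot-\bar x\|^2$. Together with (7), this gives

$$\Psi(\tilde x)-\Psi(\hat x)\le\tfrac L2\|\hat x-\bar x\|^2\le\tfrac L\lambda\,\Xi(\bar x).$$

Taking expectations completes the proof. ∎

### C.3 Proof of Theorem 5

We use random instances, so it suffices to consider a deterministic algorithm that makes at most $Q$ queries.

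**Case $\kappa<128n$.** The claimed bound is $O(N)$ in this case. Let $X=[-D/2,D/2]$. One uniformly random loss equals $A(\varsigma x+D)$, where $\varsigma$ is a uniform sign and $A>2n\varepsilon/D$. All other losses are zero.

Success requires $\varsigma x<0$. Until the special loss is queried, the answers carry no information about $\varsigma$. The success probability is thus at most $\frac12+\frac Q{2N}$, which forces $Q\ge N/3$.

**Case $\kappa\ge128n$.** Let

$$M=\Big\lfloor\max\Big\{\Big(\frac\kappa{128n}\Big)^{1/3},\Big(\frac\kappa{128N}\Big)^{1/2}\Big\}\Big\rfloor\ge1.$$

Then $128M^2n\min\{K,M\}\le\kappa$, and $NM$ has the order of the claimed bound. We show that if $Q\le NM/16$, the success probability is at most $1/3$.

*The instance.* Let $X$ be the ball of radius $D/2$ around the origin in $\mathbb R^{Mm}$, with $m$ chosen below. For $i\in[M]$, let $u_i$ be supported on the $i$-th block of $m$ coordinates, with independent uniform entries $\pm m^{-1/2}$. These vectors are orthonormal.

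Put $\gamma=D/(2\sqrt M)$ and $w=\gamma/(4M)$. Define $s_0(x)=\gamma$ and $s_i(x)=\langle u_i,x\rangle$, and define the *links*

$$\varphi_i(x)=\frac L8\big(|s_i(x)-s_{i-1}(x)|-w\big)_+^2,\qquad i\in[M].$$

Assign link $i$ to an independent uniform example $c_i\in[K]\times[n]$. Each loss is the sum of the links assigned to it.

Each link is a convex $(L/4)$-smooth function of $s_i-s_{i-1}$. The linear part of $x\mapsto(s_i(x)-s_{i-1}(x))_i$ has norm at most $2$. Hence every loss is convex and $L$-smooth. All losses and their gradients vanish at $\gamma\sum_iu_i\in X$. It follows that $F^\star=0$, and that on $X$ the losses are $LD$-Lipschitz with values in $[0,LD^2/2]$.

*The last direction is needed.* Suppose that $|s_M(x)|\le w/2$. Then

$$\sum_i\big(|s_i(x)-s_{i-1}(x)|-w\big)_+\ge\gamma-\frac w2-Mw>\frac\gamma2.$$

By Cauchy–Schwarz, $\sum_i\varphi_i(x)>L\gamma^2/(32M)=LD^2/(128M^2)$. The links lie in at most $\min\{K,M\}$ sources, so

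$$F(x)>\frac{LD^2}{128M^2n\min\{K,M\}}\ge\varepsilon.\tag{10}$$

*An idealized oracle.* This oracle keeps a counter $P$, initially $0$. When example $c$ is queried, it first increments $P$ once if $P<M$ and $c=c_{P+1}$. It then answers using only those links of $c$ whose index is at most $P$.

Run the algorithm against this oracle. The interaction does not depend on $u_i$ until the counter reaches $i$. So a query point or output $x$ chosen while $P<i$ is independent of $u_i$, and Hoeffding's inequality gives

$$\Pr\big[\,|s_i(x)|>w/2\,\big]\le2e^{-mw^2/(2D^2)}.$$

Let $\mathcal E$ be the event that $|s_i(x)|\le w/2$ for all such pairs $(x,i)$. There are at most $(Q+1)M$ pairs, so $\Pr[\mathcal E]\ge11/12$ for sufficiently large $m$.

On $\mathcal E$, consider a query made when the counter equals $P$. Every link of index at least $P+2$ has zero value and zero gradient at the query point. Link $P+1$ is included in the answer whenever it belongs to the queried example. The idealized and true oracles therefore give the same answers throughout, and the outputs coincide.

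*The counter advances slowly.* The answers do not depend on $c_i$ until a query hits it while $P=i-1$. Hence the probability that the counter moves from $i-1$ to $i$ within $N/8$ queries is at most $1/8$. The expected number of such quick moves is at most $M/8$.

Reaching $P=M$ within $NM/16$ queries requires at least $M/2$ quick moves. By Markov's inequality, this has probability at most $1/4$.

If $\mathcal E$ holds and $P<M$ at the end, the output satisfies $|s_M(x)|\le w/2$ and fails by (10). The success probability is therefore at most $\frac1{12}+\frac14=\frac13$. ∎
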